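# Layer-Wise Federated Learning Exposes Stragglers Despite Secure Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Layer-wise federated learning (FL) meets tight deadlines by letting slow users (stragglers) upload only the last layers of their gradients. Every layer is still summed over many users, so secure aggregation appears to protect the stragglers as before. We prove that it does not. For decoder-only transformers, public linear functions of a single aggregate cancel all users except those who stopped at certain positions. For almost all weights, and almost surely throughout training, what remains determines the texts of these stragglers, for any batch size and any number of other users. A polynomial-time algorithm recovers their inputs verbatim when these contain fewer tokens than half the model width or than the head dimension, depending on the position. We compute the exact leakage in the limit of many users, which is zero when whole gradients are aggregated. Under exponential compute times, some user is exposed alone with constant probability per round, even when the number of users is exponential in the mean backpropagation depth. We also give two modifications that restore protection and keep the update unbiased.

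## I. Introduction

Federated learning (FL) trains a shared model on data that stay on the users' devices [1]. In its synchronous form, slow devices, called *stragglers*, set the pace of every round. Straggler-aware layer-wise FL (SALF) [2] avoids waiting for them by using the order of backpropagation. At the deadline, each user uploads the layers it has finished, and each layer is averaged over the users that reached it. Goren, Lang, Shlezinger and Cohen [3] optimize the deadlines and batch sizes of this scheme under the name ADEL-FL, and analyze the bias and variance of its update.

The aim of this line of work is to use the stragglers' effort while keeping the benefits of synchronous FL. One of the main benefits is secure aggregation [4], which shows the server only sums of updates. For whole gradients, the information that the sum carries about one user decays as more users are added [5]. It is natural to conclude that a straggler is protected whenever each layer it sends is summed over many users. Similar reasoning has been applied to stragglers that send pruned updates [6].

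Known attacks leave this conclusion open. Some need a server that sends inconsistent or crafted models [7], [8]. Others collect evidence over many rounds [9]–[11]. For transformers, DAGER [12] recovers text exactly from one honest gradient, but its guarantee requires the total number of tokens in the sum to be below the model width; see [13], [14] for later attacks. To our knowledge, no passive single-round attack has a recovery guarantee that is independent of the amount of other data in the aggregate.

We show that layer-wise aggregation admits such an attack. Symmetries of a network force linear relations between the layers of every gradient [15]–[17]. For transformers, these include changes of basis inside an attention head [17] and rotations of the residual stream [18]. A complete gradient satisfies the relations, and so does any sum of complete gradients. A truncated gradient violates them. The violation measured on the aggregate therefore comes from the stragglers alone.

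The symmetries are known. We also borrow the prefix-by-prefix span test of [12], and the method of [19] for showing that generic properties of a transformer survive training. The new parts are the cancellation of the other users, the proofs that what remains identifies the data, and the exact limit of the leakage. In particular, [12] assumes a rank condition and treats wrong candidates as random vectors, whereas we prove the corresponding properties.

### Summary of Contributions

- **Exact Leakage:** We determine how well two choices of a user's batch can be distinguished as the number of other users grows. With whole gradients, they become indistinguishable at every noise level. For an exposed straggler, a statistic that does not involve the other users distinguishes them (Theorem 1).
- **Exact Reconstruction:** We give a passive, single-round, polynomial-time algorithm whose guarantee does not depend on the number or the data of the other users (Theorem 2).
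- **Deadlines and Countermeasures:** We show that exposure is common under the latency model of [3] (Theorem 3), and give two ways to prevent it (Theorem 4).

Section II presents the model, Section III derives the leakage and the algorithm, Section IV treats deadlines and countermeasures, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries and Problem Formulation

We recall layer-wise FL in Section II-A, specify the network in Section II-B, and state the problem in Section II-C.

### A. Layer-Wise Federated Learning

A server and $U$ users train a model $w\in\mathbb R^D$ with $L$ layers. Let $g(x)=\nabla_w\ell(x;w)$ be the gradient on a sample $x$, and let $g_u$ be its average over the batch of user $u$. By the deadline, user $u$ has computed layers $l_u,\dots,L$, and we call $l_u$ its *depth*. The user is complete if $l_u=1$, sends nothing if $l_u=L+1$, and is a straggler otherwise.

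Let $T_l$ set the layers below $l$ to zero, and let $\mathcal U^l=\{u:l_u\le l\}$. The update of [2], [3] is

$$
Y=\sum_{u=1}^U T_{l_u}g_u,\qquad w_{t+1}=w_t-\eta_t\Lambda Y. \tag{1}
$$

Here $\Lambda$ multiplies layer $l$ by $1/\big((1-\beta^l)|\mathcal U^l|\big)$, where $\beta^l=\Pr(\mathcal U^l=\emptyset)$. Layers with no contributor stay unchanged. Step sizes, deadlines and batch sizes are fixed in advance. The update is *unbiased* if, given the batches, $\mathbb E[\Lambda Y]=\bar g\triangleq\frac1U\sum_u g_u$.

### B. Network Model

A sample is a text $x\in\mathcal X=\{1,\dots,V\}^{n+1}$. Its first $n$ tokens are the *input*, and its last token is used only as a label. A *prefix* is a word of length between $1$ and $n$. We write $q\preceq p$ if $q$ is an initial segment of $p$.

The network is a decoder-only transformer with $J$ blocks, width $d$ and head dimension $d_{\rm h}$. Attention is causal, so every hidden state is a function of a prefix. Let $\nu(h)=h/\sqrt{\|h\|^2+\epsilon_0}$, with $\epsilon_0>0$, be the normalization. A prefix $p$ of length $i$ is embedded as $h_p^0=E_{p_i}+P_i$, using columns of the matrices $E$ and $P$. Block $k$ computes

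$$
\begin{aligned}
z_p^k&=\Gamma^k\nu(h_p^{k-1}),\qquad
o_p^{k,a}=\sum_{q\preceq p}\alpha_{p,q}^{k,a}\,W_{\rm V}^{k,a}z_q^k,\\
\tilde h_p^k&=h_p^{k-1}+\sum_a W_{\rm O}^{k,a}o_p^{k,a},\\
h_p^k&=\tilde h_p^k+W_2^k\,\phi\big(W_1^k\tilde\Gamma^k\nu(\tilde h_p^k)+b^k\big).
\end{aligned} \tag{2}
$$

The index $a$ runs over the heads, the gains $\Gamma^k,\tilde\Gamma^k$ are diagonal, and $\alpha_{p,q}^{k,a}$ is the softmax over $q\preceq p$ of $\langle W_{\rm Q}^{k,a}z_p^k,W_{\rm K}^{k,a}z_q^k\rangle$. The prediction and the loss are

$$
\pi_p=\operatorname{softmax}\big(C\,\Gamma^{J+1}\nu(h_p^J)\big),\qquad
\ell(x;w)=-\sum_{i=1}^n\log\pi_{x_1\dots x_i}(x_{i+1}).
$$

There are $L=4J+2$ layers. Layer $1$ is $(E,P)$ and layer $L$ is $(\Gamma^{J+1},C)$. Block $k$ consists of layers $4k-2,\dots,4k+1$, which are $(\Gamma^k,W_{\rm Q},W_{\rm K},W_{\rm V})$, $W_{\rm O}$, $(\tilde\Gamma^k,W_1,b)$ and $W_2$, in this order.

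Two kinds of stopping position matter. A user stops at *block cut* $k\in\{1,\dots,J\}$ if $l_u=4k+2$, and at *attention cut* $k\in\{2,\dots,J\}$ if $l_u=4k-1$. If an implementation uploads whole blocks, with the embedding attached to the first, then every straggler stops at a block cut.

### C. Problem Formulation

We consider an observer subject to the following restrictions.

- *R1 (Honest protocol):* It does not alter the model or any message.
- *R2 (One aggregate):* It sees $w$, the depths and $Y$, for a single round.
- *R3 (No side information):* It knows no user's batch.

A server running ideal secure aggregation on each layer is such an observer. By (1), so is anyone who knows the depths and the schedule and sees two consecutive global models.

**Problem 1.** Determine what $Y$ reveals about the batches of given *target* users when the number of other users is arbitrarily large, and whether this information can be extracted efficiently.

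For a group of users, let $c_x^l$ be the sum, over its members of depth $l$, of the fraction of their batch equal to $x$. We call these rational numbers the *pooled data* of the group. They show which texts occur at each depth. The group's contribution to $Y$ is $s=\sum_{x,l}c_x^l\,T_lg(x)$.

## III. Leakage of Layer-Wise Aggregation

Section III-A constructs statistics that cancel the other users. Section III-B derives the leakage, Section III-C presents the reconstruction algorithm, and Section III-D discusses the scope of the results.

### A. Cancelling the Other Users

The matrices $E,P,W_{\rm O},W_2$ *write* to the residual stream. The matrices $W_{\rm Q},W_{\rm K},W_{\rm V},W_1,C$ *read* from it, each after a gain that we denote by $\Gamma_W$. Let $Y_W$ be the part of $Y$ belonging to a matrix $W$. For invertible gains, define

$$
Q(Y)=F-F^\top,\qquad
F=\sum_{W\text{ writes}}Y_WW^\top-\sum_{W\text{ reads}}\Gamma_WW^\top Y_W\Gamma_W^{-1}. \tag{3}
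$$

For the first head of block $k$, dropping the head index, define

$$
A_k(Y)=Y_{W_{\rm O}^k}^\top W_{\rm O}^k-W_{\rm V}^k\,Y_{W_{\rm V}^k}^\top . \tag{4}
$$

Both maps are linear and depend only on the public model. Let $\delta_p^k(x)$ and $\tilde\delta_p^k(x)$ be the derivatives of $\ell(x;w)$ with respect to $h_p^k$ and $\tilde h_p^k$. They vanish unless $p$ is a prefix of $x$. Write $a\wedge b=ab^\top-ba^\top$.

**Lemma 1 (Cancellation).** *For every text $x$,*

$$
Q(g(x))=0,\qquad Q(T_{4k+2}\,g(x))=\sum_p h_p^k\wedge\delta_p^k(x).
$$

*Moreover, $A_k(T_lg(x))=0$ for every $l\ne4k-1$, and*

$$
A_k(T_{4k-1}\,g(x))=\sum_p o_p^k\big((W_{\rm O}^k)^\top\tilde\delta_p^k(x)\big)^\top .
$$

Accordingly, we call a group of users *exposed* in either of two cases.

- *E1:* It consists of all stragglers of the round, and each of them stopped at a block cut. Its *statistic* is $Q(Y)$.
- *E2:* It consists of all users that stopped at one attention cut $k$. Its statistic is $A_k(Y)$. The other users may have any other depths.

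By Lemma 1, the statistic of an exposed group does not depend on anyone outside the group.

### B. Deriving the Leakage

#### 1) Assumptions

The following assumptions hold throughout.

- *A1 (Sizes):* $J\ge2$, $d\ge4$, $d_{\rm h}\le d/2$ and $V\ge d+2$. Each feed-forward sublayer has at least $2d+2$ units.
- *A2 (Activation):* $\phi$ is real-analytic, and $\phi'$ tends to $1$ at $+\infty$ and to $0$ at $-\infty$.
- *A3 (Parameters):* All parameters are trained and untied, and the initial model $w_1$ has a density.

The usual feed-forward width $4d$ satisfies A1. GELU, SiLU and softplus satisfy A2. The next three modeling assumptions are used only where stated.

- *B1 (Crowd):* Besides the targets, there are $K$ users at each depth in a fixed nonempty set $\mathcal K\subseteq\{1,\dots,L\}$. Each draws $S$ texts. All draws are independent, from a distribution that gives every text positive probability.
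- *B2 (Precision):* The observer sees $Y+Z$, where $Z\sim\mathcal N(0,\sigma^2I)$ is independent and $\sigma>0$.
- *B3 (Latency):* $l_u=\max\{L+1-z_u,1\}$, where the $z_u$ are i.i.d. Poisson with mean $\lambda$ and independent of the batches.

B2 rules out leakage that exists only in infinite precision. B3 is the latency model of [3] without rounding of batch sizes, where $\lambda$ is the deadline divided by the batch-scaling parameter.

**Table I: Core Notation**

| Symbol | Description | Defined in |
|---|---|---|
| $l_u$, $T_l$ | depth of a user, truncation | Sec. II-A |
| $Y$, $\Lambda$ | aggregate, layer-wise scaling | Eq. (1) |
| $h_p^k$, $o_p^k$ | state and first-head output at prefix $p$ | Eq. (2) |
| $Q$, $A_k$ | statistics of exposed groups | Eqs. (3), (4) |
| $K$, $\mathcal K$ | crowd size per depth, crowd depths | B1 |
| $\mathcal S$, $\mathcal S_{\mathcal K}$ | spans of complete and crowd gradients | Eq. (5) |

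#### 2) Leakage Characterization

We first show that the sums in Lemma 1 are nondegenerate. Given weights $c_{x,k}$ on texts and block cuts, put $\delta_{p,k}=\sum_xc_{x,k}\delta_p^k(x)$. Let $\mathcal T$ be the set of pairs $(p,k)$ such that $p$ is a prefix of a text with $c_{x,k}\ne0$.

Similarly, given an attention cut $k$ and weights $c_x$, put $r_p=(W_{\rm O}^k)^\top\sum_xc_x\tilde\delta_p^k(x)$. Let $\mathcal P$ be the set of prefixes of texts with $c_x\ne0$.

**Lemma 2 (Independence).** *For almost every $w$, the following hold for all rational weights that are not all zero.*

1. *The matrices $\sum_{p,k}h_p^k\wedge\delta_{p,k}$ and $\sum_po_p^kr_p^\top$ are nonzero.*
2. *If the weights are nonnegative, $|\mathcal T|<d/2$ and $(p',k')\notin\mathcal T$, then the vectors $h_p^k,\delta_{p,k}$ for $(p,k)\in\mathcal T$, together with $h_{p'}^{k'}$, are linearly independent.*
3. *If the weights are nonnegative and $|\mathcal P|<d_{\rm h}$, then the $r_p$, $p\in\mathcal P$, are linearly independent. So are the $o_p^k$, $p\in\mathcal P\cup\{p'\}$, for every prefix $p'\notin\mathcal P$ whose proper prefixes lie in $\mathcal P$.*

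Next we identify the directions that a crowd can mask. Let

$$
\mathcal S=\operatorname{span}\{g(x):x\in\mathcal X\},\qquad
\mathcal S_{\mathcal K}=\sum_{l\in\mathcal K}T_l\mathcal S. \tag{5}
$$

Texts are discrete, so sums of gradients could lie on a lattice and leave gaps inside $\mathcal S$. The next lemma excludes this.

**Lemma 3 (Density).** *For almost every $w$, the additive group generated by the differences $g(x)-g(x')$ is dense in $\mathcal S$.*

Call $w$ *regular* if its gains are invertible and the conclusions of Lemmas 2 and 3 hold.

**Lemma 4 (Training).** *With probability one, every iterate of (1) is regular.*

We can now state the main result. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $w$ be regular.*

*(a) The statistic of an exposed group determines its pooled data, for all batch sizes and whatever the other users hold.*

*(b) Assume B1 and B2. Fix the depths of the targets, and let $s,s'$ be their contributions for two choices of their batches. The total variation distance $\mathrm{TV}_K$ between the two laws of $Y+Z$ is non-increasing in $K$, and*

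$$
\lim_{K\to\infty}\mathrm{TV}_K=2\,\Phi\!\left(\frac{\operatorname{dist}(s-s',\mathcal S_{\mathcal K})}{2\sigma}\right)-1. \tag{6}
$$

*(c) In the setting of (b), if every target has its depth in $\mathcal K$, the limit is zero for every $\sigma>0$. If instead the targets form an exposed group and the two pooled data differ, then $\inf_K\mathrm{TV}_K\to1$ as $\sigma\to0$.*

The first case of (c) covers federated averaging and the dropping of stragglers, where all contributors have depth $1$. In the second case, the protection is bounded however large the crowd is. A user at an attention cut is hidden in the limit if and only if the crowd also stops at that cut. The relevant count is therefore $|\mathcal U^l\setminus\mathcal U^{l-1}|$, whereas a per-layer secure aggregation threshold checks $|\mathcal U^l|$.

### C. Reconstruction Algorithm

When an exposed group has few tokens, its statistic has low rank, and its column space contains the features of the group's prefixes. Algorithm 1 tests prefixes against this space one token at a time, as in [12].

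> **Algorithm 1: Straggler reconstruction**
>
> **Input:** model $w$, aggregate $Y$, tolerance $\varepsilon\ge0$.
>
> 1. Compute $Q(Y)$ in case E1, or $A_k(Y)$ in case E2.
> 2. Let $\mathcal L$ be the span of its left singular vectors with singular value above $\varepsilon$.
> 3. For each block cut $k$ in case E1, or for the given $k$ in case E2:
>    - Let $f_p=h_p^k$ in case E1 and $f_p=o_p^k$ in case E2.
>    - Accept the empty word.
>    - Try every one-token extension $p$ of every accepted word of length below $n$. Accept $p$ if $\operatorname{dist}(f_p,\mathcal L)\le\sqrt\varepsilon\,\|f_p\|$.
>
> **Output:** the accepted words of length $n$, with their cuts.

Let $N$ be the number of distinct pairs of a prefix and a cut in the group's batches. It is at most the group's number of input tokens.

**Theorem 2.** *Let $w$ be regular. Consider a nonempty exposed group with $N<d/2$ in case E1, or $N<d_{\rm h}$ in case E2. There is $\varepsilon^*>0$, depending only on $w$ and the group's pooled data, with the following property. If $0\le\varepsilon<\varepsilon^*$ and the statistic is known to within $\varepsilon$ in spectral norm, then Algorithm 1 outputs exactly the inputs of the group's texts. After Step 1, it uses one singular value decomposition and at most $V(N+J)$ forward passes and distance tests.*

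For $d=4096$ and $d_{\rm h}=128$, the limits are $2047$ and $127$ tokens. Only the tokens of the exposed group count. Rounding each upload to $b$ fractional bits changes $Y$ by at most $U\sqrt D\,2^{-b}$, so doubling the number of users costs the observer at most one bit of precision.

### D. Discussion

The theorems use only the form (1) of the aggregate. They therefore also apply to ordinary FL when gradients are securely aggregated layer by layer, starting from the last, and a user drops out during its upload.

Cancellation also occurs in ReLU networks without normalization, such as the MNIST models in [3]. For each hidden unit, the inner products of the gradient with the incoming parameters and with the outgoing weights are equal [15]. Evaluated on $Y$, their difference involves only the users that stopped between those two layers. We do not prove reconstruction for these networks.

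The results have several limits. They concern one local gradient step per round, as does the analysis in [3]. We give no numerical lower bound on $\varepsilon^*$, no rate in (6), and no experiments. Above the token limits of Theorem 2, the data are determined, but we have no efficient decoder. Differential privacy guarantees obtained by adding enough noise remain valid.

## IV. Deadlines and Countermeasures

### A. Frequency of Exposure

With whole-block uploads, the stragglers form an exposed group in every round. If each user straggles independently with probability $1/U$, this group is a single user with probability at least $1/e$. One might hope that a tighter deadline, under which most users straggle, lets them hide each other. With layer-by-layer uploads, it does not.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Under B3, if $16\le\lambda\le L$ and $U\le e^{\lambda/8}$, then with probability at least $c_0$ some user is alone at an attention cut, and so forms an exposed group by itself.*

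For $32$ blocks and $\lambda=0.85L$, the condition allows more than $9\cdot10^5$ users per round. Over $R$ independent rounds in this range, the probability that nobody is exposed alone is at most $(1-c_0)^R$.

### B. Restoring Protection

The first remedy is *grouping*, in the spirit of the user partitioning of [10]. Sort the users by increasing $l_u$, breaking ties uniformly at random. Split them into consecutive groups of $K\le U$ users and discard the remainder. Each group contributes only the layers that all its members finished.

The second remedy is *projection*, which drops no user. Let $\Pi$ be the orthogonal projection onto $\mathcal S$, and use $\Pi\Lambda Y$ in place of $\Lambda Y$.

**Theorem 4.** *(a) For any network, the grouped aggregate is a function of the groups, their depths and their sums of complete gradients. Each layer loses fewer than $K$ contributors. Under B3, the update is unbiased with $\beta^l=\Pr(|\mathcal U^l|<K)$.*

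*(b) Let $w$ be regular, let B1 and B2 hold with $1\in\mathcal K$, and let $\beta^l\le0.2$ for all $l$, as in [3]. If only $\Pi\Lambda(Y+Z)$ is released, the total variation distance between any two choices of the targets' batches tends to zero as $K\to\infty$. This holds for all target depths and all $\sigma>0$.*

*(c) The vector $\Pi\Lambda Y$ has the same inner product as $\Lambda Y$ with every $g(x)$. It is unbiased whenever $\Lambda Y$ is, and it is at least as close to $\bar g$.*

Thus grouping reveals no more than ordinary secure aggregation in groups of $K$. Projection removes the limiting leakage without changing the first-order effect of the update on any loss. It depends only on $w$, but it must be applied before the aggregate is unmasked, and we do not give an efficient way to compute it.

## V. Conclusion

Summing every layer over many users does not protect the stragglers of layer-wise FL. Network symmetries cancel the other users exactly. For transformers, what remains determines the texts of an exposed group, and it can be decoded in polynomial time for small batches. Protection returns when users share their stopping depths in large groups, or when the update is projected onto the span of complete gradients.

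## Appendix

### A. Proof of Lemma 1

Fix $x$, and let all sums run over its prefixes. Consider an attention or feed-forward sublayer that maps states $h_p$ to $h_p'$. Let $\delta_p,\delta_p'$ be the derivatives of the loss with respect to these states.

A write matrix $W$ with inputs $y_p$ has gradient $\sum_p\delta_p'y_p^\top$. The outputs $Wy_p$ of the sublayer's write matrices add up to $h_p'-h_p$. Their contribution to $Q$ is therefore $\sum_p\delta_p'\wedge(h_p'-h_p)$.

A read matrix $W$ has gradient $\sum_p\rho_{W,p}\,\nu(h_p)^\top\Gamma_W$, where $\rho_{W,p}$ is the derivative with respect to its output. The read matrices therefore contribute $-\sum_p\zeta_p\wedge\nu(h_p)$, where $\zeta_p=\sum_W\Gamma_WW^\top\rho_{W,p}$. By the chain rule, $\delta_p-\delta_p'$ equals $\zeta_p/\sqrt{\|h_p\|^2+\epsilon_0}$ plus a multiple of $h_p$. Hence $\zeta_p\wedge\nu(h_p)=(\delta_p-\delta_p')\wedge h_p$.

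In total, the sublayer contributes

$$
\sum_p\big(\delta_p'\wedge h_p'-\delta_p\wedge h_p\big).
$$

By the same computation, layer $L$ contributes $-\sum_p\delta_p^J\wedge h_p^J$, and layer $1$ contributes $\sum_p\delta_p^0\wedge h_p^0$. The sum over all layers telescopes to zero. The sum over the layers above block $k$ telescopes to $\sum_ph_p^k\wedge\delta_p^k$.

For $A_k$, put $\bar z_p=\sum_q\alpha_{p,q}z_q^k$, so that $o_p^k=W_{\rm V}\bar z_p$. Then

$$
g_{W_{\rm O}}=\sum_p\tilde\delta_p^k(o_p^k)^\top,\qquad
g_{W_{\rm V}}=\sum_pW_{\rm O}^\top\tilde\delta_p^k\,\bar z_p^\top .
$$

Both $g_{W_{\rm O}}^\top W_{\rm O}$ and $W_{\rm V}g_{W_{\rm V}}^\top$ equal $\sum_po_p^k(W_{\rm O}^\top\tilde\delta_p^k)^\top$. The truncation $T_l$ keeps both terms if $l<4k-1$, only the first if $l=4k-1$, and neither otherwise. ∎

### B. Proof of Lemma 2

The lemma consists of countably many assertions. Each says that a real-analytic function of $w$, either a squared norm or a Gram determinant, is nonzero. A real-analytic function on $\mathbb R^D$ that is not identically zero vanishes only on a null set [20]. It therefore suffices to find one witness $w$ for each assertion. We use three tools.

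*Ideal networks.* Call a network ideal if its gains are $I$, $\epsilon_0=0$, $\phi$ is the ReLU, and no argument of $\nu$ or $\phi$ that affects the quantities in question is zero.

Given an ideal network, use its weights in the true architecture, with $E,P,W_{\rm O},W_1,b$ multiplied by $\tau$. The rescaled states $h/\tau$ then obey (2) with the original weights, with $\epsilon_0/\tau^2$ in place of $\epsilon_0$ and $\phi(\tau\,\cdot)/\tau$ in place of $\phi$. By A2, as $\tau\to\infty$ the normalization and the activation converge to the ideal ones, together with their first derivatives, locally uniformly away from zero. So $h/\tau$, $\tau\delta$, $\nu(h)$, $o$ and $r$ converge to their ideal values. Hence an ideal witness suffices.

Below, unspecified matrices are zero and unused units have bias $-1$.

*Separating the prefixes.* Let $e_1,\dots,e_d$ be the standard basis. Take $E_y=ye_1$ and $P_j=\kappa^je_2$, and let the first head of block $1$ have $W_{\rm O}W_{\rm V}=e_3e_1^\top$. Its attention is uniform, so for a prefix of length $i$,

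$$
\tilde h_p^1=p_ie_1+\kappa^ie_2+\frac1i\sum_{j\le i}\frac{p_j}{\sqrt{p_j^2+\kappa^{2j}}}\;e_3. \tag{7}
$$

For large $\kappa$, these vectors are pairwise non-parallel. Indeed, for $\kappa>V$ the ratio of the first two coordinates determines $i$, so parallel vectors are equal. If $p\ne q$ have length $i$ and first differ at position $j$, their third coordinates differ by $(p_j-q_j)\kappa^{-j}/i+O(\kappa^{-j-1})\ne0$.

Every witness starts with (7). Unless stated otherwise, the later attention sublayers output zero, so the prefixes evolve separately.

*Gates.* Suppose that the normalized inputs $v_p$ of a feed-forward sublayer are distinct for $p$ in a set $\mathcal R$. Fix $p\in\mathcal R$, an affine function $\psi$ and a vector $y$. Choose $\gamma<1$ above all $\langle v_p,v_q\rangle$ with $q\ne p$, and let $\omega(v)$ be a large multiple of $\langle v_p,v\rangle-\gamma$. The two units

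$$
v\mapsto y\,\big[(\omega(v)+\psi(v))_+-\omega(v)_+\big]
$$

compute $\psi(v)y$ near $v_p$ and zero near every other $v_q$. Let $h$ be the input state at $p$. We use two special cases.

- A *shift* has $\psi=1$. It adds $y$ to the state at $p$ and leaves the Jacobian unchanged.
- A *shear* has $\psi(v)=\langle\xi,v\rangle$ with $\xi\perp h$. It changes no state and adds $y\xi^\top/\|h\|$ to the Jacobian at $p$.

If a loss has derivative $\delta'\ne0$ at the output and we take $y=\delta'$, a shear changes its derivative at the input from $\delta'$ to

$$
\delta'+\|\delta'\|^2\,\xi/\|h\|. \tag{8}
$$

**Part 2.** Let $N=|\mathcal T|$, and let $\mathcal R$ consist of $p'$ and the prefixes in $\mathcal T$, so that $|\mathcal R|\le N+1$. Choose a subspace $\mathcal H$ of dimension $N+1$. Then $\dim\mathcal H^\perp\ge N$.

Using shifts, block by block, place the states $h_p^k$, for $p\in\mathcal R$ and $1\le k\le J$, in general position in $\mathcal H$. Any two are then non-parallel, so the gates of the next block are available. The $N+1$ states in the assertion form a basis of $\mathcal H$. It remains to make the projections of the $\delta_{p,k}$ onto $\mathcal H^\perp$ independent, without changing any state.

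Let $\ell_k=\sum_xc_{x,k}\ell(x;w)$. For $(p,k)\in\mathcal T$, its derivative $\rho_{p,k}$ with respect to the logits at $p$ is a positive multiple of $\pi_p$ minus a fixed vector. As $\pi_p$ ranges over the open simplex, $\rho_{p,k}$ ranges over an open subset of the sum-zero hyperplane, which has dimension $V-1\ge N$.

The $h_p^J$, $p\in\mathcal R$, are independent, so the restriction of $C$ to $\mathcal H$ sets each $\pi_p$ freely. Choose the $\pi_p$ one at a time so that all $\rho_{p,k}$ are nonzero and those with $k=J$ are independent.

The derivative of $\ell_k$ at $h_p^J$ has the same projection onto $\mathcal H^\perp$ as $C^\top\rho_{p,k}/\|h_p^J\|$. The restriction of $C$ to $\mathcal H^\perp$ does not affect these predictions. A generic choice of it makes all these projections nonzero, and those with $k=J$ independent.

Now treat $k=J-1,\dots,1$ in turn. For each $(p,k)\in\mathcal T$, let $\delta'$ be the derivative of $\ell_k$ at $h_p^{k+1}$. It is nonzero as long as the Jacobians of the higher blocks are invertible. Add a shear at $p$ in block $k+1$, with $y=\delta'$ and $\xi\in\mathcal H^\perp$. By (8), an arbitrarily small $\xi$ puts the projection of $\delta_{p,k}$ outside the span of the fewer than $N$ projections already fixed. A small $\xi$ keeps the Jacobian invertible, and the shear does not affect the projections already fixed.

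Each block uses at most $4(N+1)\le2d+2$ units. This proves Part 2.

**Part 3.** Since $|\mathcal P|<d_{\rm h}\le d/2$, we may take the witness of Part 2 with all weights placed on block cut $J$. It has no shears, so the vectors $\sum_xc_x\tilde\delta_p^k(x)$ equal the independent vectors $\delta_{p,J}$. Since $W_{\rm V}^k=0$, changing $W_{\rm O}^k$ affects none of them. Choose $(W_{\rm O}^k)^\top$ injective on their span. Then the $r_p$ are independent.

For the second claim, use shifts in block $1$ to make the states of $\mathcal P\cup\{p'\}$ orthonormal. There are at most $d_{\rm h}$ of them, so we can take $W_{\rm V}^k$ injective on their span. With uniform attention, $o_p^k$ is the average of $W_{\rm V}^kh_q^1$ over $q\preceq p$. This is a triangular system with nonzero diagonal, so the $o_p^k$ are independent.

**Part 1.** Here $\mathcal R$ is the set of all prefixes, and we use a single gate. In each case we exhibit two ideal networks on which the matrix differs, so one of them is a witness.

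For block cuts, let $k$ be the lowest cut with a nonzero weight. Let $p$ be the input of a text with $c_{x,k}\ne0$, and write $c(y)$ for the weight at cut $k$ of the text $(p,y)$. The part of $\ell_k$ that depends on the final state $h$ at $p$ is

$$
f(h)=-\sum_yc(y)\log\operatorname{softmax}(C\nu(h))_y .
$$

For any given $h_*\ne0$, we can choose $C$ so that $\nabla f(h_*)\ne0$. First fix $C\nu(h_*)$ so that the logit derivative $\rho=(\sum_yc(y))\pi_p-c$ is nonzero. Then choose $C$ on $h_*^\perp$ so that $C^\top\rho$ is not a multiple of $h_*$. Do this for $h_*=\tilde h_p^1$, which is the final state at $p$ when there are no gates.

If $k<J$, add a shear at $p$ in block $k+1$, with $y=\nabla f(h_*)$ and $\xi\ne0$. Lower cuts have zero weights, so only $\delta_{p,k}$ changes. By (8), the matrix changes by a nonzero multiple of $h_*\wedge\xi\ne0$.

If $k=J$, a shift in block $J$ moves the final state at $p$ to any $h\ne0$ and changes only the term $h\wedge\nabla f(h)$. Since $\nabla f(h_*)\perp h_*$, the column space of this term at $h_*$ is a plane. For $h$ outside that plane, the term is either zero or has $h$ in its column space. Either way it has changed.

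For attention cut $k$, choose $p$ and define $f$ in the same way from the weights $c_x$. Take $W_{\rm V}^k=ve_2^\top$ and $W_{\rm O}^k=e_4v^\top$ for a unit vector $v$. By (7), $o_p^k\ne0$. The states $\tilde h_q^k$ remain pairwise non-parallel, because their first three coordinates are unchanged.

Choose $C$ as above for $h_*=\tilde h_p^k$. Since $h_*$ is not parallel to $e_4$, there is $\xi\perp h_*$ with $\langle\xi,e_4\rangle\ne0$. A shear at $p$ in block $k$, with this $\xi$ and $y=\nabla f(h_*)$, changes only $r_p$, by a nonzero multiple of $v$. The matrix changes by a nonzero multiple of $o_p^kv^\top$. ∎

### C. Proof of Lemma 3

Choose $d+1$ distinct tokens other than $V$, and $d+1$ distinct prefixes. Let $\bar C$ be the $(d+1)\times d$ matrix whose rows are $(C_y-C_V)\Gamma^{J+1}$ for the chosen tokens, where $C_y$ is row $y$ of $C$. Let $H$ be the $d\times(d+1)$ matrix whose columns are $\nu(h_p^J)$ for the chosen prefixes. Let $a$ and $b$ be their vectors of signed maximal minors. These are analytic in $w$, and $a^\top\bar C=0$ and $Hb=0$.

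We claim that for almost every $w$, all such choices and all nonzero integer matrices $M$ satisfy

$$
a^\top Mb\ne0. \tag{9}
$$

As in Appendix B, one ideal witness for each choice and each $M$ suffices. Using $d+1$ shifts, make the columns of $H$ equal to $e_1,\dots,e_d,\pm e_j$. As $j$ and the sign vary, the resulting vectors $b$ span $\mathbb R^{d+1}$, so one of them has $Mb\ne0$. Now take $\bar C$ of rank $d$ with left kernel spanned by $Mb$. This proves the claim.

Suppose that (9) holds but the group is not dense in $\mathcal S$. A proper closed subgroup of a Euclidean space lies in $\{y:\langle v,y\rangle\in\mathbb Z\}$ for some $v\ne0$ in that space [21]. So there is a nonzero $v\in\mathcal S$ with $\langle v,g(x)-g(x')\rangle\in\mathbb Z$ for all $x,x'$.

Let $\theta_p(y)=\partial_v\log\pi_p(y)$. Then

$$
\langle v,g(x)\rangle=-\sum_i\theta_{x_1\dots x_i}(x_{i+1}).
$$

Since $v$ is a nonzero element of $\mathcal S$, some $\theta_p$ is nonzero. Let $i$ be the greatest length of such a prefix.

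For any $p$ of length $i$, compare texts that begin with $(p,y)$ and $(p,V)$. The terms of shorter prefixes agree and those of longer prefixes vanish. Hence $\theta_p(y)-\theta_p(V)\in\mathbb Z$. These integers are not all zero, because $\sum_y\pi_p(y)\theta_p(y)=0$ forces a constant $\theta_p$ to vanish.

Finally,

$$
\theta_p(y)-\theta_p(V)=\partial_v\big[(C_y-C_V)\Gamma^{J+1}\nu(h_p^J)\big].
$$

Since $V\ge d+2$, we can choose the tokens and the prefixes of length $i$ so that $M=\partial_v(\bar CH)$ is a nonzero integer matrix. But $M=(\partial_v\bar C)H+\bar C\,\partial_vH$ gives $a^\top Mb=0$, contradicting (9). ∎

### D. Proof of Lemma 4

In each round, (1) applies one of finitely many analytic maps $\Psi$, indexed by the batches and the depths. Near $w=0$, each of $C$, $\Gamma^{J+1}$ and $h_p^J$ is $O(\|w\|)$, so the logits are $O(\|w\|^3)$. The Hessian of every loss therefore vanishes at $0$, and the Jacobian of $\Psi$ at $0$ is $I$.

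By [20], the Jacobian of $\Psi$ is invertible outside a closed null set. Away from that set, $\Psi$ is a local diffeomorphism, so preimages of null sets are null. By A3 and induction, every $w_t$ has a density. The set of irregular weights is null by Lemmas 2 and 3. ∎

### E. Proof of Theorem 1

**(a)** By Lemma 1, the statistic is a linear function of the group's pooled data alone. Apply Part 1 of Lemma 2 to the difference of two distinct pooled data.

**(b)** Write the crowd's contribution as $X_1+\dots+X_K$, where each $X_i$ collects one user from each depth in $\mathcal K$. The $X_i$ are i.i.d. and take finitely many values, all in $\mathcal S_{\mathcal K}$. Let $\Delta_K(v)$ be the total variation distance between $X_1+\dots+X_K+Z$ and its translate by $v$. Then $\mathrm{TV}_K=\Delta_K(s-s')$.

Adding an independent variable cannot increase total variation, so $\Delta_K$ is non-increasing in $K$. It is also even and subadditive in $v$, and

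$$
\Delta_K(v)\le\Delta_0(v)=2\Phi\big(\|v\|/(2\sigma)\big)-1\le\|v\|/\sigma. \tag{10}
$$

Hence $\mathcal G=\{v:\Delta_K(v)\to0\}$ is a closed additive group.

We show that $\mathcal G$ contains $a-b$ for any two possible values $a\ne b$ of $X_1$, by a classical splitting argument [22]. Write the law of $X_1$ as a mixture in which the uniform law on $\{a,b\}$ has positive weight. Condition on the number $K'$ of draws from this component, on the other draws, and on $Z$. The sum is then a constant plus $(a-b)\operatorname{Bin}(K',1/2)$. The total variation distance between this binomial and its unit shift equals its largest atom, which tends to zero as $K'\to\infty$. Since $K'\to\infty$ in probability, $a-b\in\mathcal G$.

Replacing one text of one crowd user shows that $T_l(g(x)-g(x'))/S\in\mathcal G$ for every $l\in\mathcal K$. By Lemma 3, $\mathcal G$ contains $T_l\mathcal S$, and hence $\mathcal S_{\mathcal K}$.

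Let $v^\perp$ be the component of $s-s'$ orthogonal to $\mathcal S_{\mathcal K}$. By subadditivity, $\Delta_K(s-s')-\Delta_K(v^\perp)\to0$. The law of $X_1+\dots+X_K+Z$ is the product of a law on $\mathcal S_{\mathcal K}$ and an isotropic Gaussian on the orthogonal complement. Therefore $\Delta_K(v^\perp)=2\Phi(\|v^\perp\|/(2\sigma))-1$ for every $K$. This proves (6).

**(c)** In the first case, $s-s'\in\mathcal S_{\mathcal K}$. In the second, the group's statistic vanishes on $\mathcal S_{\mathcal K}$ by Lemma 1, and is nonzero at $s-s'$ by (a). The distance in (6) is then positive and independent of $\sigma$. By monotonicity, the limit in (6) equals $\inf_K\mathrm{TV}_K$. ∎

### F. Proof of Theorem 2

Let $X$ be the exact statistic. In case E1, let $H$ and $G$ have the columns $h_p^k$ and $\delta_{p,k}$, for $(p,k)\in\mathcal T$. By Lemma 1,

$$
X=[H\;\,G]\begin{bmatrix}0&I\\-I&0\end{bmatrix}[H\;\,G]^\top .
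$$

By Part 2 of Lemma 2, $[H\;\,G]$ has full column rank, so $X$ has the same column space. By the same part, this space contains $h_p^k$ if and only if $(p,k)\in\mathcal T$.

In case E2, $X=\sum_{p\in\mathcal P}o_p^kr_p^\top$. By Part 3, its column space is spanned by these $o_p^k$ and excludes the feature of every wrong one-token extension.

By induction on the length, the exact test accepts precisely the true prefixes. At most $N+J$ words are extended, counting the empty word once per cut. This gives the bound on the cost.

Now suppose that $\|\hat X-X\|\le\varepsilon$. Let $\mu>0$ be the least nonzero singular value of $X$. Let $\gamma>0$ be the least distance from the column space of $X$ to $f_p/\|f_p\|$, over the finitely many wrong extensions.

If $2\varepsilon<\mu$, Weyl's inequality shows that $\dim\mathcal L=\operatorname{rank}X$. The corresponding truncation of $\hat X$ is within $2\varepsilon$ of $X$. Every unit vector in the column space of $X$ equals $Xv$ with $\|v\|\le1/\mu$, so it lies within $2\varepsilon/\mu$ of $\mathcal L$. The two spaces have equal dimension, so their orthogonal projections differ by at most $2\varepsilon/\mu$.

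All tests are therefore correct when $2\varepsilon/\mu\le\sqrt\varepsilon<\gamma-2\varepsilon/\mu$. These conditions hold for $0\le\varepsilon<\varepsilon^*\triangleq\min\{\mu,\gamma\}^2/4$. ∎

### G. Proof of Theorem 3

A user stops at an attention cut exactly when $z_u\in\{4,8,\dots,L-6\}$. Let $a_j=e^{-\lambda}\lambda^j/j!$. Let $j_0$ and $j_1$ be the largest multiples of $4$ not exceeding $\lambda/2$ and $\lambda-6$, respectively. Then $8\le j_0\le j_1\le L-6$. Put $I=\{j_0,j_0+4,\dots,j_1\}$, and note that $a_j$ is non-decreasing for $j\le\lambda$.

The Chernoff bound gives $a_{j_0}\le e^{-\lambda/8}\le1/U$. For $j\ge j_0$ we have $\lambda<2(j+4)$ and $j\ge8$, so

$$
\frac{a_{j+4}}{a_j}<\frac{16(j+4)^3}{(j+1)(j+2)(j+3)}<28.
$$

If $Ua_{j_1}>1$, some $j\in I$ therefore satisfies $1/28\le Ua_j\le1$. Exactly one user has $z_u=j$ with probability

$$
Ua_j(1-a_j)^{U-1}\ge\frac1{28e}.
$$

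Otherwise $Ua_j\le1$ for all $j\in I$. Then user $1$ is alone at an attention cut with probability at least $e^{-1}\sum_{j\in I}a_j$. On any bounded range of $\lambda\ge16$, this sum is bounded away from zero, because it contains $a_{j_0}$. By monotonicity, it is also at least $\frac14\Pr(\lambda/2\le z_1\le\lambda-10)$, which tends to $1/8$ by the central limit theorem. So it is bounded below by an absolute positive constant. ∎

### H. Proof of Theorem 4

**(a)** Each group contributes a truncation of its sum of complete gradients. Layer $l$ keeps the first $K\lfloor|\mathcal U^l|/K\rfloor$ users in the sorted order, so it loses fewer than $K$. Under B3, this set is uniformly distributed given its size, and it is nonempty with probability $1-\beta^l$. Given that it is nonempty, its average has mean equal to layer $l$ of $\bar g$. Dividing by $1-\beta^l$ makes the update unbiased.

**(b)** Every $|\mathcal U^l|$ lies between $K$ and $K|\mathcal K|$ plus the number of targets. So $\Lambda$ is positive definite, with condition number bounded in $K$.

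Let $v_K\in\mathcal S$ be the projection of $s-s'$ onto $\mathcal S$ in the inner product $\langle\cdot,\Lambda\,\cdot\rangle$. Then $\Pi\Lambda(s-s')=\Pi\Lambda v_K$, and the $v_K$ are bounded. Applying a fixed map cannot increase total variation, so the distance between the two releases is at most $\Delta_K(v_K)$.

By Appendix E, $\Delta_K\to0$ pointwise on $\mathcal S$. By subadditivity and (10), the $\Delta_K$ share a Lipschitz constant, so the convergence is uniform on bounded sets. Hence $\Delta_K(v_K)\to0$.

**(c)** The map $\Pi$ is linear, self-adjoint and non-expansive. It does not depend on the batches or the depths, and it fixes every $g(x)$ and hence $\bar g$. The three claims follow. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] N. Lang, A. Cohen, and N. Shlezinger, "Stragglers-aware low-latency synchronous federated learning via layer-wise model updates," *IEEE Trans. Commun.*, vol. 73, no. 5, pp. 3333–3346, 2025.

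[3] A. Goren, N. Lang, N. Shlezinger, and A. Cohen, "Adaptive deadline and batch layered synchronized federated learning," arXiv:2505.23973, 2025.

[4] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *ACM CCS*, 2017.

[5] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, "How much privacy does federated learning with secure aggregation guarantee?" *Proc. Privacy Enhancing Technologies*, 2023.

[6] "CLIP: Client-side invariant pruning for mitigating stragglers in secure federated learning," arXiv:2510.16694, 2025.

[7] D. Pasquini, D. Francati, and G. Ateniese, "Eluding secure aggregation in federated learning via model inconsistency," in *ACM CCS*, 2022.

[8] L. Fowl *et al.*, "Decepticons: Corrupted transformers breach privacy in federated learning for language models," in *ICLR*, 2023.

[9] M. Lam *et al.*, "Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix," in *ICML*, 2021.

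[10] J. So, R. E. Ali, B. Güler, J. Jiao, and A. S. Avestimehr, "Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning," in *AAAI*, 2023.

[11] T. Marchand *et al.*, "SRATTA: Sample re-attribution attack of secure aggregation in federated learning," in *ICML*, 2023.

[12] I. Petrov, D. I. Dimitrov, M. Baader, M. N. Müller, and M. Vechev, "DAGER: Exact gradient inversion for large language models," in *NeurIPS*, 2024.

[13] W. Kalikman, I. Petrov, D. I. Dimitrov, and M. Vechev, "TIGER: Inverting transformer gradients via embedding-subspace distance optimization," arXiv:2606.18312, 2026.

[14] O. Shrikanth, S. Dambalkar, P. J. Pal, A. R. Basani, and A. K. Paul, "Stealing exact training data from other clients during federated learning," arXiv:2611.24689, 2026.

[15] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," in *NeurIPS*, 2018.

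[16] D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. L. K. Yamins, and H. Tanaka, "Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics," in *ICLR*, 2021.

[17] S. Marcotte, R. Gribonval, and G. Peyré, "Transformative or conservative? Conservation laws for ResNets and transformers," in *ICML*, 2025.

[18] S. Ashkboos *et al.*, "SliceGPT: Compress large language models by deleting rows and columns," in *ICLR*, 2024.

[19] G. Nikolaou, T. Mencattini, D. Crisostomi, A. Santilli, Y. Panagakis, and E. Rodolà, "Language models are injective and hence invertible," arXiv:2510.15511, 2025.

[20] B. S. Mityagin, "The zero set of a real analytic function," *Mathematical Notes*, vol. 107, 2020.

[21] N. Bourbaki, *General Topology*, Ch. VII, §1. Springer, 1989.

[22] T. Lindvall, *Lectures on the Coupling Method*. Wiley, 1992.
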